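\documentclass[12pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,mathtools,mathrsfs,a4wide,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\ep}{\varepsilon}
\newcommand{\G}{\mathcal{G}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Cs}{\mathscr{C}}
\newcommand{\Qs}{\mathscr{Q}}
\newcommand{\Bs}{\mathscr{B}}
\newcommand{\Ts}{\mathscr{T}}
\newcommand{\Ps}{\mathscr{P}}
\newcommand{\Ss}{\mathcal{S}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\wto}{\rightharpoonup}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cof}{cof}
\DeclareMathOperator{\supp}{supp}
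\DeclareMathOperator{\diam}{diam}

\title[Homogenization of planar elasticity with traction-free cores]{Homogenization of planar elasticity with traction-free cores: a sharp threshold between trivial and arbitrary limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the homogenization of the core radius model for dislocations and disclinations in a planar, isotropic, linearly elastic body with traction-free boundary. The body contains at most $N$ circular traction-free cores of radius $\ep\to0$, placed arbitrarily with gaps larger than $2\eta\ep$, where $0\le\eta\le1$. Let $\Lambda=N\ep\min\{1,\ep\eta^{-3/2}\}$. The cores leave the limit energy of the Airy potential unchanged, whatever their positions, if and only if $\Lambda\to0$. Every lower semicontinuous quadratic form above the energy of the intact body, local or not, is the $\Gamma$-limit for suitable positions if and only if $\Lambda\to\infty$ and $\eta\to0$. In the latter regime we also find all $\Gamma$-limits for systems of defects with real-valued charges and bounded energy, and all limit interaction matrices of finitely many disclinations.
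\end{abstract}

\maketitle

\section{Introduction}

Since the work of Volterra \cite{Vol}, dislocations and disclinations have been described as states of self-stress of a multiply connected elastic body. In the core radius approach each defect sits in a small traction-free hole. A core then acts in two ways: it carries a charge, which is a Burgers vector or a Frank angle, and it weakens the body. The asymptotic theory has concentrated on the first effect, for finitely many defects \cite{CL,CDM} and for slowly growing numbers of dislocations \cite{GLP,Gin}. When the cores are numerous and close to each other, the second effect changes the law by which the charges interact.

Cesana, Fabbrini, and Morandotti \cite{CFM} expressed the equilibrium of such a body, for a fixed core radius, as a minimum problem for the Airy potential. They reduced it to cell problems that depend only on the geometry; these were implemented numerically in \cite{FCLM}. They also proposed to study the homogenization of this model as the core radius vanishes. We determine here all its possible limits at bounded energy, and the exact conditions on the number and spacing of the cores under which all of them occur.

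Let $\Omega\subset\R^2$ be bounded, open, and simply connected, and let $E>0$ and $\nu\in(-1,1/2)$ be Young's modulus and Poisson's ratio. For a finite set $\D\subset\Omega$ of centers, the admissible Airy potentials and their plane strain energy are
\begin{equation}\label{eq:CG}
\begin{gathered}
\Cs_\ep(\D)\coloneqq\{v\in H^2_0(\Omega): v\text{ is affine in }B_\ep(\xi)\text{ for every }\xi\in\D\},\\
\G(v)\coloneqq\frac{1-\nu^2}{2E}\int_\Omega|\nabla^2v|^2\ud x .
\end{gathered}
\end{equation}
We prescribe only three numbers: the radius $\ep$, an upper bound $N$ for the number of cores, and a relative gap $\eta\in[0,1]$, meaning that the closed disks of radius $(1+\eta)\ep$ about the centers are disjoint and lie in $\Omega$. The case $\eta=0$ is the setting of \cite{CFM}. Put
\[
\Lambda\coloneqq N\ep\min\{1,\ep\eta^{-3/2}\}.
\]
As $\ep\to0$, any weak $\Gamma$-limit of $\G$ restricted to $\Cs_\ep(\D)$ is a lower semicontinuous quadratic form $Q\colon H^2_0(\Omega)\to[0,+\infty]$ with $Q\ge\G$. In Theorem~\ref{thm:main} we prove that
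\begin{align*}
\Lambda\to0\quad&\Longleftrightarrow\quad\text{the limit is $\G$ for every placement of the cores;}\\
\Lambda\to\infty\text{ and }\eta\to0\quad&\Longleftrightarrow\quad\text{every such $Q$ is the limit for some placement.}
\end{align*}
In the second case the cores may have vanishing total area. The possible limits then include the nonlocal energy $\G(v)+|v(y^1)-v(y^2)|^2$, the stress-gradient energy $\G(v)+\int_\Omega|\nabla^3v|^2\ud x$, and the restriction of $\G$ to any closed subspace. In particular, the cores can suppress all self-stresses outside a prescribed subspace and leave the energy of the others unchanged. In this regime Theorem~\ref{thm:defects} gives all limits in the presence of real-valued charges of bounded energy. By Corollary~\ref{cor:matrix}, the limit interaction matrix of finitely many disclinations can be any symmetric matrix between zero and that of the intact body.

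Two lines of earlier work are closest to these results. The first concerns closure theorems. Camar-Eddine and Seppecher \cite{CS} proved that in three dimensions every nonnegative, objective, lower semicontinuous quadratic functional of the displacement is a limit of elastic energies. Planar structures with strain-gradient limits are constructed in \cite{AS}. Both works use materials of unbounded stiffness. Here the material is fixed, and the only operation allowed is the removal of equal disks. For equicoercive scalar diffusion energies in the plane, by contrast, the limits remain local \cite{BCD}.

The second line concerns the effective tensors of one elastic material with voids. Sigmund \cite{Sig} and Milton, Briane, and Harutyunyan \cite{MBH} used thin walls that slip in chosen directions and carry the remaining stresses at negligible cost; see also Chen \cite{Chen}. Bogdan \cite[Theorem~8]{Bog} has recently described the whole set of these tensors at a given volume fraction. Those results deal with local laws, for voids of unrestricted shape and number. We deal with all limit energies, local or not, under sharp restrictions on the voids.

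We borrow the idea of a slipping wall: rows of nearly touching cores act as cracks that transmit no shear. From such cracks we build regions that behave like a fluid, and then channels that equalize the pressure in distant fluid-filled cracks without disturbing the stress they cross. Finitely many of these pressures serve as coordinates on a prescribed finite-dimensional space of potentials. The powers of $\eta$ governing a single neck between two holes are known in the physical literature \cite{FHS,DSGT}; we prove the estimates we need.

Section~\ref{sec:prel} describes the model and restates the problem in terms of projections. Section~\ref{sec:main} contains the theorems and the constructions, and Section~\ref{sec:concl} lists what remains open. Two appendices contain approximation lemmas and the estimate in the necks.

\section{Preliminaries}\label{sec:prel}

We equip $X\coloneqq H^2_0(\Omega)$ with the scalar product $(\cdot,\cdot)$ for which $\G(v)=\frac12\|v\|^2$, and we extend its elements by zero. Since $X$ embeds in $C^{0,1/2}(\R^2)$, weak convergence in $X$ implies uniform convergence. For $y\in\Omega$ define $g_y\in X$ by $(g_y,v)=v(y)$ for all $v\in X$. The $g_y$ depend continuously on $y$, are linearly independent, and span a dense subspace of $X$.

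Segments are closed and nondegenerate, $A^d$ is the open $d$-neighborhood of a set $A$, and $P_V$ is the orthogonal projection onto a closed subspace $V\subset X$. Restrictions to segments are traces.

\subsection{The core radius model}
Throughout the paper we fix sequences $\ep_n\in(0,1]$ with $\ep_n\to0$, $\eta_n\in[0,1]$, and integers $N_n\ge1$. We set
\begin{equation}\label{eq:Lambda}
\gamma_n\coloneqq\max\{\eta_n,\ep_n^{2/3}\},\qquad
\Lambda_n\coloneqq N_n\ep_n^2\gamma_n^{-3/2}=N_n\ep_n\min\{1,\ep_n\eta_n^{-3/2}\}.
\end{equation}
A sequence of possibly empty sets $\D_n$ is \emph{admissible} if $\#\D_n\le N_n$ and the disks $\overline B_{(1+\eta_n)\ep_n}(\xi)$, $\xi\in\D_n$, are pairwise disjoint and contained in $\Omega$. We then write $\Cs_n\coloneqq\Cs_{\ep_n}(\D_n)$ and $P_n\coloneqq P_{\Cs_n}$. The functional $\G_n$ equals $\G$ on $\Cs_n$ and $+\infty$ elsewhere in $X$.

Assign to each $\xi\in\D_n$ a Frank angle $s^\xi\in\R$ and a Burgers vector $b^\xi\in\R^2$, either of which may vanish. The functional of \cite{CFM} is
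\begin{equation}\label{eq:I}
\I_n(v)\coloneqq\G(v)+\sum_{\xi\in\D_n}\big(s^\xi v(\xi)+\langle\nabla v(\xi),\Pi(b^\xi)\rangle\big)\qquad\text{for }v\in\Cs_n,
\end{equation}
extended by $+\infty$, where $\Pi(b)=(b_2,-b_1)$. The charges are paired in \cite{CFM} with averages over $\partial B_{\ep_n}(\xi)$, which for $v\in\Cs_n$ equal the values at the center. The minimizer $\hat v_n$ gives the equilibrium stress $\cof\nabla^2\hat v_n$ and the elastic energy $\G(\hat v_n)$. Completing the square,
\begin{equation}\label{eq:square}
\I_n(v)=\G_n(v-\hat v_n)-\G(\hat v_n).
\end{equation}
If all Burgers vectors vanish, then
\begin{equation}\label{eq:vhat}
\hat v_n=-P_n\sum_{\xi\in\D_n}s^\xi g_\xi .
\end{equation}

\subsection{Quadratic forms and projections}
We use sequential $\Gamma$-convergence for the weak topology of $X$. Let $\Qs$ be the set of lower semicontinuous functionals $Q\colon X\to[0,+\infty]$ such that $Q\ge\G$, the set $\{Q<+\infty\}$ is a linear subspace, and $Q$ is a quadratic form on it. Let $\Bs$ be the set of self-adjoint operators $T$ on $X$ with $0\le T\le I$. In the weak operator topology $\Bs$ is compact and metrizable, and we fix a metric on it. Recall that projections converging in $\Bs$ to a projection converge strongly. For $T\in\Bs$ put
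\[
Q_T(v)\coloneqq\sup_{w\in X}\big\{(v,w)-\tfrac12(Tw,w)\big\}.
\]
The next lemma is standard; compare \cite[Chapters 12 and 13]{DM}.

\begin{lemma}\label{lem:forms}
The map $T\mapsto Q_T$ is a bijection from $\Bs$ onto $\Qs$. For closed subspaces $V_n\subset X$, the restrictions of $\G$ to $V_n$, extended by $+\infty$, $\Gamma$-converge to $Q_T$ if and only if $P_{V_n}\to T$ in $\Bs$.
\end{lemma}

\begin{proof}
The Fenchel conjugate of $Q\in\Qs$ is a quadratic form between $0$ and $\G$. It equals $\frac12(Tw,w)$ for a unique $T\in\Bs$, and then $Q=Q_T$. Conversely, by the spectral theorem, $Q_T(T^{1/2}u)=\G(u)$ for $u\perp\ker T$, and $Q_T=+\infty$ outside the range of $T^{1/2}$. Thus $Q_T\in\Qs$.

Let $P_{V_n}\to T$. The lower bound follows from the inequality $\G(v_n)\ge(v_n,w)-\frac12(P_{V_n}w,w)$ for $v_n\in V_n$. A recovery sequence for $Tw$ is $P_{V_n}w$. Since the range of $T^{1/2}$ is dense in $(\ker T)^\perp$, a diagonal argument gives a recovery sequence for every $v$ with $Q_T(v)<+\infty$. The converse follows from the compactness of $\Bs$ and the uniqueness of $\Gamma$-limits.
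\end{proof}

In particular, $(\G_n)$ always has $\Gamma$-convergent subsequences, and their limits lie in $\Qs$.

Let $\Ps_n$ be the set of the projections $P_n$ obtained from all admissible choices of $\D_n$, and let
\[
\Ts\coloneqq\big\{T\in\Bs:\liminf_{n\to\infty}\dist(T,\Ps_n)=0\big\}.
\]
This set is closed. We call a closed subspace $V$ \emph{attainable} if $P_V\in\Ts$. All our constructions use the following criterion.

\begin{lemma}\label{lem:squeeze}
Let $Z_1\supset Z_2\supset\cdots$ be closed subspaces with intersection $V$. Suppose that for every large $m$ there is a sequence $(Y_j)$, consisting either of attainable spaces or of the spaces $\Cs_j$ of an admissible sequence, such that
\begin{itemize}
\item[(i)] $\dist(v,Y_j)\to0$ for every $v\in V$;
\item[(ii)] every weak limit point of a bounded sequence $v_j\in Y_j$ belongs to $Z_m$.
\end{itemize}
Then $V$ is attainable. In particular, the intersection of a decreasing sequence of attainable spaces is attainable.
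\end{lemma}

\begin{proof}
A limit point $T_m$ of $(P_{Y_j})$ belongs to $\Ts$. It is the identity on $V$ by (i), and its range lies in $Z_m$ by (ii). Hence $P_V\le T_m\le P_{Z_m}$. Since $P_{Z_m}\to P_V$, we get $T_m\to P_V$.
\end{proof}

\section{Main results}\label{sec:main}

Let $Q_0\in\Qs$ be the form associated with $T=0$, so that $Q_0(v)=+\infty$ for all $v\ne0$. It describes complete screening: every sequence of self-stresses of bounded energy tends weakly to zero.

\begin{theorem}\label{thm:main}
Let $\Omega\subset\R^2$ be bounded, open, and simply connected, and let $\ep_n$, $\eta_n$, $N_n$, $\Lambda_n$ be as in Section~\ref{sec:prel}.
\begin{itemize}
\item[(I)] The functionals $\G_n$ $\Gamma$-converge to $\G$ for every admissible sequence if and only if $\Lambda_n\to0$.
\item[(II)] The following conditions are equivalent:
\begin{itemize}
\item[(a)] $\Lambda_n\to\infty$ and $\eta_n\to0$;
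\item[(b)] for some admissible sequence, $\G_n$ $\Gamma$-converges to $Q_0$;
\item[(c)] for every $Q\in\Qs$ there is an admissible sequence for which $\G_n$ $\Gamma$-converges to $Q$ and $\ep_n^2\,\#\D_n\to0$.
\end{itemize}
\end{itemize}
\end{theorem}

\begin{proof}
The implication (c)$\Rightarrow$(b) is immediate. The other parts are proved in the following subsections. Section~\ref{sec:upper} shows that $\Lambda_n\to0$ is sufficient in (I), and that (b)$\Rightarrow$(a). Section~\ref{sec:rows} shows that $\Lambda_n\to0$ is necessary in (I). For (a)$\Rightarrow$(c) we attain, in turn, sliding cracks (Proposition~\ref{prop:sliding}), communicating cracks (Proposition~\ref{prop:vessels}), and finite-dimensional spaces (Proposition~\ref{prop:finite}). We conclude in Section~\ref{sec:finite}.
\end{proof}

The next two statements include the charges. They are proved in Section~\ref{sec:defects}.

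\begin{theorem}\label{thm:defects}
Assume that $\Lambda_n\to\infty$ and $\eta_n\to0$. The $\Gamma$-limits of the functionals $\I_n$ in \eqref{eq:I}, over all admissible sequences and all charges with $\sup_n\G(\hat v_n)<\infty$, are exactly the functionals
\[
v\mapsto Q(v-\hat v)-e,\qquad\text{where }Q\in\Qs,\quad\hat v\in X,\quad Q(\hat v)\le e<+\infty .
\]
Each of them is obtained with disclinations only, and with $\hat v_n\wto\hat v$ and $\G(\hat v_n)\to e$.
\end{theorem}

\begin{corollary}\label{cor:matrix}
Assume that $\Lambda_n\to\infty$ and $\eta_n\to0$, and let $y^1,\dots,y^K\in\Omega$ be distinct. Consider admissible sequences in which $K$ cores, centered at points $\xi^k_n\to y^k$, carry Frank angles $s=(s^1,\dots,s^K)$, and all other charges vanish. Write the elastic energy as $\frac12\langle M_ns,s\rangle$, with $M_n$ symmetric. The possible limits of $M_n$ are exactly the symmetric matrices $M$ with $0\le M\le M^0$, where $M^0_{kl}\coloneqq(g_{y^k},g_{y^l})$ is the interaction matrix of the intact body.
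\end{corollary}

\begin{remark}
A neck between two cores transmits an axial force, a shear force, and a moment. The corresponding compliances scale like $\eta^{-1/2}$, $\eta^{-3/2}$, and $\eta^{-5/2}$. Since the cores are equal, a smooth stress can be carried with moments of order $\ep^3$ instead of $\ep^2$; see Appendix~\ref{app:neck}. This is why the shear exponent appears in $\Lambda_n$. For $\eta\le\ep^{2/3}$ only the total diameter of the cores matters.
\end{remark}

\subsection{Two upper bounds}\label{sec:upper}
The first bound is useful for wide gaps. Its proof is in Appendix~\ref{app:neck}.

\begin{proposition}\label{prop:neck}
Let $v\in C^\infty_c(\Omega)$ with $\dist(\supp v,\partial\Omega)>2\ep$, and let $\ep\le\eta\le1$. Suppose that the points of the finite set $\D$ have mutual distances at least $2\ep(1+\eta)$. Then there is $\tilde v\in\Cs_\ep(\D)$ with
\[
\|\tilde v-v\|_{L^\infty}\le C\ep^2,\qquad\|\tilde v-v\|^2\le C\,\#\D\,\ep^2\eta^{-3/2},
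\]
where $C$ depends only on $v$, $E$, and $\nu$. If $\nabla v(\xi)-\nabla v(\xi')$ is parallel to $\xi-\xi'$ for all $\xi,\xi'\in\D$ with $0<|\xi-\xi'|<4\ep$, then $\eta^{-3/2}$ can be replaced by $\eta^{-1/2}$.
\end{proposition}

The second bound ignores the gaps. We average over translations of a grid, a device familiar from fracture mechanics \cite{Cha}. For $d>0$ and $z\in[0,d)^2$, the lines
\[
x_1\in z_1+d\Z,\qquad x_2\in z_2+d\Z,\qquad x_1-x_2\in z_1-z_2+d\Z
\]
triangulate the plane. Let $I_zv$ be the continuous piecewise affine interpolant of $v$ on this triangulation. For a measurable set $A\subset[0,d)^2$ put $v_A\coloneqq d^{-2}\int_AI_zv\ud z$. When $A=[0,d)^2$ we have $v_A=v*\rho_d$, where $\rho_d$ is the nodal basis function at the origin, normalized to have integral one.

\begin{proposition}\label{prop:grid}
Let $v\in C_c^\infty(\Omega)$ with $\dist(\supp v,\partial\Omega)>2d$. Suppose that at most $N'$ cores meet $(\supp v)^{2d}$, and let $A$ be the set of $z$ for which the lines miss all of these cores. Then $v_A\in\Cs_\ep(\D)$ and
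\[
p\coloneqq1-\frac{|A|}{d^2}\le\frac{7N'\ep}{d},\qquad\|v_A-v*\rho_d\|^2\le Cp,
\]
where $C$ is independent of $d$, $\ep$, and $\D$.
\end{proposition}

\begin{proof}
A given core meets the lines for a proportion at most $(4+2\sqrt2)\ep/d$ of the translations. This bounds $p$. For $z\in A$ the function $I_zv$ is affine on every core, and hence so is $v_A$.

The Hessian of $I_zv$ is a measure carried by the lines, with density at most $Cd$ with respect to length and total mass at most $C$. The average over $z$ of the length measure of the lines is $(2+\sqrt2)/d$ times the Lebesgue measure. Hence, for every measurable $B\subset[0,d)^2$,
\[
\|\nabla^2v_B\|_{L^\infty}\le C,\qquad\|\nabla^2v_B\|_{L^1}\le C|B|/d^2 .
\]
As $v_B$ has compact support in $\Omega$, it belongs to $X$. Taking for $B$ the complement of $A$ gives the estimate.
\end{proof}

\begin{proof}[Proof of sufficiency in Theorem~\ref{thm:main}(I)]
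Let $\Lambda_n\to0$ and $v\in C_c^\infty(\Omega)$. If $\eta_n\ge\ep_n^{2/3}$, Proposition~\ref{prop:neck} gives $\dist(v,\Cs_n)^2\le C\Lambda_n$. Otherwise $\Lambda_n=N_n\ep_n$, and Proposition~\ref{prop:grid} with $d=\Lambda_n^{1/2}$ gives
\[
\dist(v,\Cs_n)\le C\Lambda_n^{1/4}+\|v*\rho_d-v\|.
\]
Both bounds tend to zero. Thus $P_n\to I$, and Lemma~\ref{lem:forms} applies.
\end{proof}

\begin{proof}[Proof of (b)$\Rightarrow$(a)]
Suppose that (a) fails, and let $(\D_n)$ be admissible. It suffices to find, along a subsequence, bounded $v_n\in\Cs_n$ with a nonzero weak limit. We may assume that one of the following cases occurs:
\begin{itemize}
\item[(1)] $\inf_n\eta_n>0$;
\item[(2)] $\eta_n\ge\ep_n^{2/3}$ and $\Lambda_n$ is bounded;
\item[(3)] $\eta_n<\ep_n^{2/3}$ and $\Lambda_n=N_n\ep_n\le M$ for some constant $M$.
\end{itemize}
In cases (1) and (2), $\#\D_n\,\ep_n^2\eta_n^{-3/2}$ is bounded; in case (1) this follows from $\pi\ep_n^2\,\#\D_n\le|\Omega|$. We then apply Proposition~\ref{prop:neck} to any nonzero $v\in C_c^\infty(\Omega)$.

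In case (3), divide a closed square of side $\ell_0$ contained in $\Omega$ into $J^2$ squares of side $\ell=\ell_0/J$. For large $n$ each core meets at most four of them. Along a subsequence, one fixed square therefore meets at most $4N_n/J^2$ cores. Take a smooth $v$ equal to $1$ on the concentric square of side $\ell/2$ and supported in that of side $3\ell/4$. Apply Proposition~\ref{prop:grid} with $d=\ell/20$. We get $p\le560M/(J\ell_0)$, which is at most $1/2$ if $J$ was chosen large enough. The resulting functions are bounded in $X$, and their value at the center of the square is $1-p\ge1/2$. Their weak limit points are nonzero.
\end{proof}

\subsection{Rows of cores and sliding cracks}\label{sec:rows}
Let $S\subset\Omega$ be a segment, and choose Cartesian coordinates in which $S=[0,\ell]\times\{0\}$. By \emph{$k_n$ rows along $S$} we mean the cores centered at
\[
\big(2\ep_n(1+2\gamma_n)i,\ 8\ep_nj\big),\qquad i,j\in\Z,\quad 0\le2\ep_n(1+2\gamma_n)i\le\ell,\quad0\le j<k_n .
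\]
They respect the gap $\eta_n$. Put $\mu_n\coloneqq k_n\ep_n\gamma_n^{-3/2}$. For large $n$ the number of these cores is at most
\begin{equation}\label{eq:count}
\ell k_n/\ep_n=\ell\mu_nN_n/\Lambda_n .
\end{equation}
Since $\ep_n\gamma_n^{-3/2}\le1$, we can choose $k_n$ so that $\mu_n$ lies in any prescribed interval $[a,a+1]$ with $a>0$.

\begin{lemma}\label{lem:rows}
Suppose that $\gamma_n\to0$, that $k_n\ep_n\to0$, and that $\D_n$ contains $k_n$ rows along $S$. If $v_n\in\Cs_n$ and $v_n\wto v$, then the essential oscillation of $\partial_2v$ on $S$ is at most $C\liminf_n\mu_n^{-1/2}\|v_n\|$.
\end{lemma}

\begin{proof}
We omit the index $n$ on the parameters. Consider two consecutive cores in a row, with the origin halfway between their centers. Let $\beta_0+\beta_1x_1+\beta_2x_2$ be the affine function that equals $v_n$ on the right core, minus the one that equals $v_n$ on the left core. For $|x_2|<\ep\sqrt\gamma$ the horizontal gap between the cores is an interval $J(x_2)$, centered at $0$, of length at most $6\ep\gamma$. Integration by parts gives, for almost every such $x_2$,
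\[
\beta_0+\beta_2x_2=-\int_{J(x_2)}x_1\,\partial_{11}v_n\ud x_1 .
\]
We square, apply the Cauchy--Schwarz inequality, and integrate over $|x_2|<\ep\sqrt\gamma$. If $R$ is the union of these gaps, we obtain
\[
\beta_2^2(\ep\sqrt\gamma)^3\le C(\ep\gamma)^3\int_R|\nabla^2v_n|^2\ud x,\qquad\text{that is,}\qquad\beta_2^2\le C\gamma^{3/2}\int_R|\nabla^2v_n|^2\ud x .
\]
The regions $R$ of different pairs are disjoint, so in some row the sum of the $\beta_2^2$ is at most $C\gamma^{3/2}\|v_n\|^2/k$. This row has at most $\ell/\ep$ gaps. The values of $\partial_2v_n$ on its cores therefore differ by at most $C\mu^{-1/2}\|v_n\|$.

Let $h_n\to0$ be the height of this row. Its cores cover $[0,\ell]\times\{h_n\}$ except for a set of length $O(\gamma+\ep)$. By \eqref{eq:trace} and the compactness of the trace, $\partial_2v_n(\cdot,h_n)\to\partial_2v(\cdot,0)$ in $L^2(0,\ell)$. The bound passes to the limit.
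\end{proof}

\begin{proof}[Proof of necessity in Theorem~\ref{thm:main}(I)]
Suppose that $\Lambda_n\ge c>0$ along a subsequence. We may assume that along it either $\eta_n\to0$ or $\inf_n\eta_n>0$. For the other indices we take $\D_n=\emptyset$.

In the first case choose a segment $S\subset\Omega$ of length at most $c/2$, and rows along $S$ with $1\le\mu_n\le2$. By \eqref{eq:count}, and since $k_n\ep_n\le2\gamma_n^{3/2}\to0$, they are admissible for large $n$. By Lemma~\ref{lem:rows}, every weak limit of functions in $\Cs_n$ has a bounded normal derivative on $S$. Not every element of $X$ has this property, because $H^{1/2}(S)\not\subset L^\infty(S)$. Hence $\G$ is not the $\Gamma$-limit.

In the second case $N_n\ep_n^2$ is bounded away from zero. Using centers in $8\ep_n\Z^2$, place cores inside a fixed disk $B\Subset\Omega$, with total area bounded away from zero. If $v\in X$ has $\nabla^2v=I$ on $B$, then $\dist(v,\Cs_n)$ is bounded away from zero. Hence $P_n\not\to I$.
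\end{proof}

\emph{For the rest of Section~\ref{sec:main} we assume condition} (a). In particular, $\gamma_n\to0$.

For a segment $S$, let $S_m$ be the concentric subsegment of length $\frac m{m+1}|S|$. If the segments of a finite family $\Ss$ meet only at endpoints, then those of $\Ss_m\coloneqq\{S_m:S\in\Ss\}$ are pairwise disjoint.

The shear traction on a segment vanishes exactly when the normal derivative of the Airy potential is constant on it. The following spaces thus describe frictionless sliding cracks.

\begin{proposition}\label{prop:sliding}
Let $\Ss$ be a finite family of segments in $\Omega$, any two of which have at most one common point. Then the space
\[
V(\Ss)\coloneqq\{v\in X:\text{the normal derivative of $v$ is constant on each }S\in\Ss\}
\]
is attainable.
\end{proposition}

\begin{proof}
Traces of $H^1$ functions have no jumps (see Appendix~\ref{app:useful}), so subdividing the segments does not change $V(\Ss)$. We may thus assume that they meet only at endpoints. The spaces $Z_m\coloneqq V(\Ss_m)$ decrease to $V(\Ss)$.

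Fix $m$. Let $\D_n$ consist of $k_n$ rows along each segment of $\Ss_m$, where
\[
a_n\le\mu_n\le a_n+1,\qquad a_n\coloneqq\min\{\Lambda_n,\gamma_n^{-1}\}^{1/2}.
\]
Then
\[
\mu_n\to\infty,\qquad\mu_n/\Lambda_n\to0,\qquad\mu_n\gamma_n\to0,\qquad k_n\ep_n=\mu_n\gamma_n^{3/2}\to0 .
\]
By \eqref{eq:count}, $\D_n$ is admissible for large $n$. Lemma~\ref{lem:rows} gives condition (ii) of Lemma~\ref{lem:squeeze}.

To prove (i), let $v\in V(\Ss)$. Choose $\zeta_S\in C_c^\infty(\Omega)$ with disjoint supports and $\zeta_S=1$ near $S_{m+1}$. In the decomposition $v=\sum_S\zeta_Sv+(1-\sum_S\zeta_S)v$, mollify each $\zeta_Sv$ in the direction of $S$ only. The result is arbitrarily close to $v$. In coordinates adapted to $S$, it agrees on $S_{m+1}$, together with its gradient, with a smooth function $q_S=f(x_1)+cx_2$. By Lemma~\ref{lem:density}, $v$ is therefore a limit of functions $w\in C_c^\infty(\Omega)$ which have this form near each $S_m$.

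Fix such a $w$. For large $n$, two centers at distance less than $4\ep_n$ lie in the same row, and $\partial_2w$ takes the same value at both. The last assertion of Proposition~\ref{prop:neck}, with $\eta=\gamma_n$, gives
\[
\dist(w,\Cs_n)^2\le C\,\frac{k_n}{\ep_n}\,\ep_n^2\gamma_n^{-1/2}=C\mu_n\gamma_n\to0 .
\]
This proves (i).
\end{proof}

From now on $(x_1,x_2)$ are fixed Cartesian coordinates.

\begin{corollary}\label{cor:regions}
For all open sets $U,U'\subset\Omega$, the space
\[
Y(U,U')\coloneqq\{v\in X:\partial_{12}v=0\text{ in }U,\ \ \partial_{11}v=\partial_{22}v\text{ in }U'\}
\]
is attainable.
\end{corollary}

\begin{proof}
Choose a countable family of horizontal segments in $U$, lying on distinct lines, which is dense among all horizontal segments in $U$. Do the same in $U'$ with segments of direction $(1,1)$. By \eqref{eq:trace}, $v\in Y(U,U')$ if and only if the normal derivative of $v$ is constant on each chosen segment. So $Y(U,U')$ is a decreasing intersection of spaces covered by Proposition~\ref{prop:sliding}.
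\end{proof}

On a connected open subset of $U\cap U'$, every $v\in Y(U,U')$ satisfies $\nabla^2v=\lambda I$. Here $\lambda$ is constant, because the rows of $\nabla^2v$ are curl-free. We call $\lambda$ the \emph{pressure}.

\subsection{Communicating cracks}\label{sec:vessels}
We now force distant cracks to carry the same pressure, and impose nothing else.

Let $L$ be a segment that is neither horizontal nor vertical, and let $1/h\in\N$. Divide $L$ into $1/h$ equal parts, and replace each part by a horizontal step followed by a vertical step. We call the resulting arc the \emph{$h$-staircase} of $L$. It lies within distance $h|L|/2$ of $L$. Its vertices include the endpoints of $L$.

\begin{proposition}\label{prop:vessels}
Let $\Ss$ be a finite family of segments in $\Omega$ that meet only at endpoints, and give each $S\in\Ss$ a color $c(S)\in\{0,\dots,k\}$. Let $H(\Ss)$ be the space of all $v\in X$ for which there is $\lambda\in\R^{k+1}$ such that
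\[
\nabla v(x)-\lambda_{c(S)}x\quad\text{is constant on $S$, for every }S\in\Ss .
\]
Then $H(\Ss)$ is attainable.
\end{proposition}

\begin{proof}
If the color $i$ is used, $\lambda_i$ is determined by $v$ and depends continuously on it. Hence the spaces $Z_m\coloneqq H(\Ss_m)$, with the inherited colors, are closed and decrease to $H(\Ss)$. We fix $m$ and verify the hypotheses of Lemma~\ref{lem:squeeze}.

\smallskip
\noindent\emph{Step 1 (the channels).} The complement in $\Omega$ of finitely many disjoint simple polygonal arcs is connected. Adding one connection at a time, we can therefore join the segments of $\Ss_m$ of each color end to end into one simple polygonal arc in $\Omega$, with the arcs of different colors disjoint. We call the added segments \emph{edges}. After subdividing and perturbing them, we may assume that no edge is horizontal or vertical.

For small $h$ put $d\coloneqq h\diam\Omega$. A \emph{spot} of an edge $L$ is a disk of radius $h^2$ centered at a vertex of the $h$-staircase of $L$. The spots of $L$ lie in $L^d$. Let $U$ be the union of the $d$-neighborhoods of all edges and of all segments of $\Ss_m$. Let $U'$ be the union of all spots and of the $d$-neighborhoods of the segments of $\Ss_m$. By Corollary~\ref{cor:regions}, $Y_h\coloneqq Y(U,U')$ is attainable.

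\smallskip
\noindent\emph{Step 2 (the channels transmit the pressure).} Let $v\in Y_h$ and let $L$ be an edge. On the convex set $L^d$ we have $v=F(x_1)+G(x_2)$. On each spot of $L$, both $F''(x_1)$ and $G''(x_2)$ equal the pressure of that spot. Two consecutive spots have the same projection on one of the axes, so their pressures agree. Consecutive edges share a spot, and a spot centered at an endpoint of $S\in\Ss_m$ overlaps $S^d$. It follows that the pressure in $S^d$ depends only on the color of $S$. Thus $Y_h\subset Z_m$, which gives (ii).

\smallskip
\noindent\emph{Step 3 (the channels have vanishing cost).} Let $v\in H(\Ss)$, with pressures $\lambda$. On each $S\in\Ss$, $v$ agrees to first order with a polynomial whose Hessian is $\lambda_{c(S)}I$. By Lemma~\ref{lem:density}, $v$ is a limit of functions $w\in C_c^\infty(\Omega)$ with $\nabla^2w=\lambda_iI$ near every segment of $\Ss_m$ of color $i$.

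We may require the same near each remaining endpoint $p$ of an edge of color $i$. Indeed, it suffices to add to $w$ the function
\[
w(p)+\langle\nabla w(p),x-p\rangle+\tfrac12\lambda_i|x-p|^2-w(x),
\]
cut off at distance $\delta$ from $p$, which changes $w$ by $O(\delta)$ in norm. It remains to prove that $\dist(w,Y_h)\to0$ for such a $w$.

Let $L$ be an edge of color $i$, and let $F,G$ be given by Lemma~\ref{lem:cutoff}(ii) for $w$ and $L$. Near the endpoints of $L$ we have $F(x_1)+G(x_2)=w$ and $F''=G''=\lambda_i$. Fix $\chi\in C_c^\infty(-2,2)$ with $\chi=1$ on $[-1,1]$, and set
\[
F_h(t)\coloneqq F(t)+\sum_\tau\chi\Big(\frac{t-\tau}{h^2}\Big)\Big(F(\tau)+F'(\tau)(t-\tau)+\frac{\lambda_i}2(t-\tau)^2-F(t)\Big),
\]
where $\tau$ runs over the distinct abscissae of the vertices of the staircase. Define $G_h$ in the same way from the ordinates. For small $h$ the terms of each sum have disjoint supports. Hence $F_h''=G_h''=\lambda_i$ on all spots of $L$, and
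\[
r_L\coloneqq F_h(x_1)+G_h(x_2)-w\quad\text{satisfies}\quad|\nabla^jr_L|\le Cd^{2-j}\ \text{ in }L^{2d},\quad j=0,1,2 .
\]
Moreover, $r_L$ vanishes in neighborhoods of the endpoints of $L$ that do not depend on $h$.

Let $\chi_L$ be the cutoff of Lemma~\ref{lem:cutoff}(i). For small $h$, the support of $\chi_Lr_L$ misses the $d$-neighborhoods of all other edges and of all segments of $\Ss_m$. Therefore $w+\sum_L\chi_Lr_L\in Y_h$, and $\dist(w,Y_h)^2\le Cd\to0$.
\end{proof}

\subsection{Finite-dimensional spaces and arbitrary limits}\label{sec:finite}
We next let short cracks of $k+1$ colors alternate along staircases. The local proportions of the colors encode a basis of a given space of potentials.

\begin{proposition}\label{prop:finite}
Every finite-dimensional subspace $W\subset X$ is attainable.
\end{proposition}

\begin{proof}
Since $\Ts$ is closed, we may assume that $W$ has a basis $w_1,\dots,w_k$ in $C_c^\infty(\Omega)$, where $k\ge0$. Put $w_0\coloneqq-\sum_{i=1}^kw_i$. Rescale the basis so that $|\nabla^2w_i|\le\frac1{4(k+1)}$ for $i=0,\dots,k$, and define
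\[
\varphi_i\coloneqq\frac{|x|^2}{2(k+1)}+w_i,\qquad
\varphi_\lambda\coloneqq\sum_{i=0}^k\lambda_i\varphi_i=\bar\lambda\,\frac{|x|^2}2+\sum_{i=1}^k(\lambda_i-\lambda_0)w_i ,
\]
where $\bar\lambda$ is the mean of $\lambda_0,\dots,\lambda_k$. Then $W=\{\varphi_\lambda:\bar\lambda=0\}$.

\smallskip
\noindent\emph{Step 1 (the spaces $Z_m$).} Choose segments $L_1,L_2,\ldots\subset\Omega$ of direction $t=(1,1)$, lying on distinct lines and dense among all segments in $\Omega$ of that direction. Set
\[
|u|_m\coloneqq\sum_{j=1}^m\min_{c\in\R^2}\|\nabla u-c\|_{L^2(L_j)},\qquad
Z_m\coloneqq\{v\in X:|v-\varphi_\lambda|_m=0\text{ for some }\lambda\}.
\]
These spaces are closed and decreasing, and they contain $W$.

Suppose that $v\in X$ and $|v-\varphi_\lambda|_m=0$ for all $m$, with one $\lambda$. Then $u\coloneqq v-\sum_{i=1}^k(\lambda_i-\lambda_0)w_i\in X$ satisfies $\partial_t\nabla u=\bar\lambda t$ in $\Omega$. Integrating over $\Omega$ gives $\bar\lambda=0$. Then $\partial_t\nabla u=0$ in $\R^2$, so $u=0$ and $v\in W$. If $v=0$, we also get $\lambda=0$.

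The kernels of the seminorms $\lambda\mapsto|\varphi_\lambda|_m$ thus decrease to $\{0\}$, so these seminorms are norms for all $m$ beyond some $m_0$. For such $m$ the vector $\lambda$ associated with $v\in Z_m$ is unique. It follows that $\bigcap_mZ_m=W$. Fix $m>m_0$.

\smallskip
\noindent\emph{Step 2 (colored staircases).} Let $L$ be one of $L_1,\dots,L_m$, and let $F_i,G_i$ be given by Lemma~\ref{lem:cutoff}(ii) for $\varphi_i$ and $L$. On the line through $L$ we have $F_i''=\partial_{11}\varphi_i+\partial_{12}\varphi_i$ and $G_i''=\partial_{12}\varphi_i+\partial_{22}\varphi_i$. Hence
\[
F_i''>0,\qquad G_i''>0,\qquad\sum_{i=0}^kF_i''=\sum_{i=0}^kG_i''=1 .
\]
Consider a horizontal step of the $h$-staircase of $L$, with projection $J$ on the first axis. Divide it into $k+1$ segments of colors $i=0,\dots,k$ and lengths $\int_JF_i''$. Divide the vertical steps likewise, using $G_i''$. For small $h$ the $m$ staircases are disjoint and lie in $\Omega$. Let $\Ss^h$ be the family of all the colored segments. By Proposition~\ref{prop:vessels}, $Y_h\coloneqq H(\Ss^h)$ is attainable.

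Define $F_{i,h}$ as follows. On the projection of $L$ on the first axis, $F_{i,h}''$ is the indicator function of the projections of the horizontal segments of color $i$. Elsewhere $F_{i,h}''=F_i''$. At the left end of the projection, $F_{i,h}$ agrees with $F_i$ to first order. Then $F_{i,h}'=F_i'$ at the ends of every step, so
\begin{equation}\label{eq:Fh}
|F_{i,h}-F_i|+|F_{i,h}'-F_i'|\le Ch,\qquad|F_{i,h}''|\le1 .
\end{equation}
Define $G_{i,h}$ in the same way, and put $\varphi_{\lambda,h}\coloneqq\sum_i\lambda_i\big(F_{i,h}(x_1)+G_{i,h}(x_2)\big)$ near $L$.

On every segment of color $i$, the function $\nabla\varphi_{\lambda,h}-\lambda_ix$ is constant. Since traces have no jumps, a function $v\in X$ belongs to $Y_h$ if and only if, for some $\lambda$,
\begin{equation}\label{eq:stair}
\nabla(v-\varphi_{\lambda,h})\quad\text{is constant on each of the $m$ staircases.}
\end{equation}

\smallskip
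\noindent\emph{Step 3 (approximation of $W$).} Let $w=\varphi_\lambda\in W$ and $d\coloneqq\sqrt h$. By Lemma~\ref{lem:cutoff}(ii) and \eqref{eq:Fh}, the function $r_L\coloneqq\varphi_{\lambda,h}-\varphi_\lambda$ satisfies $|\nabla^jr_L|\le Cd^{2-j}$ in $L^{2d}$ for $j=0,1,2$. For small $h$ the sets $L^{2d}$ are disjoint, and $L^d$ contains the staircase of $L$. Hence $w+\sum_L\chi_Lr_L$ satisfies \eqref{eq:stair}. By Lemma~\ref{lem:cutoff}(i), $\dist(w,Y_h)^2\le C\sqrt h$.

\smallskip
\noindent\emph{Step 4 (weak limits).} Let $v_h\in Y_h$ be bounded, with pressures $\lambda^h$. Compare each point of $L$ with the point on a horizontal step that has the same abscissa. By \eqref{eq:trace}, the two traces of $\nabla v_h$ differ by at most $C\sqrt h$ in $L^2$. By \eqref{eq:Fh}, $\nabla\varphi_{\lambda,h}$ on the step differs from $\nabla\varphi_\lambda$ on $L$ by at most $Ch|\lambda|$. So \eqref{eq:stair} yields
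\[
|v_h-\varphi_{\lambda^h}|_m\le C\sqrt h+Ch|\lambda^h| .
\]
Since $|v_h|_m$ is bounded and $\lambda\mapsto|\varphi_\lambda|_m$ is a norm, $\lambda^h$ is bounded as $h\to0$. If $v_h\wto v$ and $\lambda^h\to\lambda$ along a subsequence, then $|v-\varphi_\lambda|_m=0$, so $v\in Z_m$. Lemma~\ref{lem:squeeze} completes the proof.
\end{proof}

\begin{proof}[Proof of (a)$\Rightarrow$(c)]
Projections of finite rank are dense in $\Bs$, by the following dilation argument, which goes back to Halmos \cite{Hal}. Every element of $\Bs$ is a limit of its finite-dimensional compressions. So it suffices to consider $T=\sum_{i=1}^kt_i\,e_i\otimes e_i$, with $e_i$ orthonormal and $t_i\in[0,1]$. Choose an orthonormal family $(z_i^j)_{i\le k,\,j\in\N}$ orthogonal to all $e_i$. As $j\to\infty$, the projections onto the spans of
\[
\sqrt{t_i}\,e_i+\sqrt{1-t_i}\,z_i^j,\qquad i=1,\dots,k,
\]
converge to $T$ in $\Bs$.

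Proposition~\ref{prop:finite} now gives $\Ts=\Bs$. Condition (a) is inherited by subsequences, so in fact $\dist(T,\Ps_n)\to0$ for every $T\in\Bs$. By Lemma~\ref{lem:forms}, every $Q\in\Qs$ is the $\Gamma$-limit along an admissible sequence.

Finally, apply this conclusion with $N_n'\coloneqq\min\{N_n,\lceil\gamma_n^{1/2}\ep_n^{-2}\rceil\}$ in place of $N_n$. Condition (a) persists, since the new value of $\Lambda_n$ is at least $\min\{\Lambda_n,\gamma_n^{-1}\}$. Moreover $N_n'\ep_n^2\to0$.
\end{proof}

\subsection{Limits of systems of defects}\label{sec:defects}
Let $W$ be finite-dimensional, and choose an admissible sequence with $P_n\to P_W$. Then
\begin{equation}\label{eq:dense}
\dist(y,\D_n)\to0\qquad\text{for every }y\in\Omega .
\end{equation}
Otherwise some disk $B\subset\Omega$ would meet no core along a subsequence, and $W$ would contain $C_c^\infty(B)$.

Furthermore, every $w\in W$ is the strong limit of equilibrium potentials $\hat v_n$ generated by disclinations on these cores. Indeed, the vectors $P_Wg_y$ span $W$, so $w=-P_W\sum_ks^kg_{y^k}$ for a finite sum. By \eqref{eq:dense} we can put the Frank angles $s^k$ on cores whose centers tend to $y^k$. Since $P_n\to P_W$ strongly, \eqref{eq:vhat} gives $\hat v_n\to w$.

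\begin{proof}[Proof of Theorem~\ref{thm:defects}]
If the energies are bounded, then along a subsequence $P_n\to T$, $\hat v_n\wto\hat v$, and $\G(\hat v_n)\to e$. By Lemma~\ref{lem:forms} and \eqref{eq:square}, we have $Q_T(\hat v)\le e$, and the $\Gamma$-limit is $Q_T(\cdot-\hat v)-e$.

Conversely, let $Q=Q_T$, $\hat v$, and $e$ be given. Choose finite-dimensional spaces $W_j$ with $P_{W_j}\to T$. By Lemma~\ref{lem:forms} there are $u_j\in W_j$ with $u_j\wto\hat v$ and $\G(u_j)\to Q(\hat v)$. Choose unit vectors $z_j\perp W_j$ with $z_j\wto0$, and set
\[
W_j'\coloneqq W_j+\R z_j,\qquad w_j\coloneqq u_j+\sqrt{2(e-Q(\hat v))}\,z_j .
\]
Then $P_{W_j'}\to T$, $w_j\wto\hat v$, and $\G(w_j)\to e$. Apply the preceding construction to $W_j'$ and $w_j$, and let $j=j(n)\to\infty$ slowly enough. We obtain an admissible sequence and Frank angles with $P_n\to T$ and $\|\hat v_n-w_{j(n)}\|\to0$. The conclusion follows from \eqref{eq:square}.
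\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:matrix}]
By \eqref{eq:vhat}, $(M_n)_{kl}=(P_ng_{\xi_n^k},g_{\xi_n^l})$, so every limit lies between $0$ and $M^0$. Conversely, let $0\le M\le M^0$. Since the $g_{y^k}$ are linearly independent, there is $T\in\Bs$ which vanishes on the orthogonal complement of their span and satisfies $(Tg_{y^k},g_{y^l})=M_{kl}$. Approximate $T$ by projections of finite rank. By \eqref{eq:dense}, a diagonal argument gives an admissible sequence with $P_n\to T$ and $\max_k\dist(y^k,\D_n)\to0$. For this sequence $M_n\to M$.
\end{proof}

\section{Conclusions}\label{sec:concl}

When $\Lambda\to\infty$ and $\eta\to0$, the only restriction on the homogenized quadratic energy of a planar body with equal traction-free cores is that removing material cannot make the body stiffer. The limit interaction of defects then depends on the placement of the cores, and cannot be inferred from their volume fraction. When $\Lambda\to0$, the placement has no effect on the limit quadratic energy. Both conditions are necessary as well as sufficient.

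We have not determined the set of limits in the remaining regimes, for instance when $\Lambda$ tends to a positive constant. In that case Theorem~\ref{thm:main} shows only that some limit points differ from $\G$ and that complete screening is impossible. The charges in Theorem~\ref{thm:defects} are real-valued, and the corresponding question for a fixed lattice of charges is also left open.

\appendix

\section{Some useful results}\label{app:useful}

We use three standard facts about functions $u\in H^1(\R^2)$. First, the trace on a segment is a compact operator into $L^2$. Second, the trace on a simple polygonal arc belongs to $H^{1/2}$, so it is constant if it is piecewise constant. Third, if $a,b$ are piecewise affine functions on an interval $J$ with $|a-b|\le h$, then
\begin{equation}\label{eq:trace}
\int_J|u(t,a(t))-u(t,b(t))|^2\ud t\le h\,\|\partial_2u\|_{L^2(\R^2)}^2 .
\end{equation}

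\begin{lemma}\label{lem:cutoff}
Let $L\subset\Omega$ be a segment and let $d>0$ be small.
\begin{itemize}
\item[(i)] There is $\chi_L\in C_c^\infty(L^{2d})$, equal to $1$ on $L^d$, with the following property. If $r\in W^{2,\infty}(L^{2d})$ and $|\nabla^jr|\le Md^{2-j}$ for $j=0,1,2$, then $\|\chi_Lr\|^2\le CM^2d$.
\item[(ii)] Suppose that $L$ is neither horizontal nor vertical, and let $w\in C^\infty(\R^2)$. There are $F,G\in C^\infty(\R)$ such that $r\coloneqq F(x_1)+G(x_2)-w$ vanishes with its gradient on the line through $L$. In particular, $r$ satisfies the bounds in {\rm(i)} with $M$ independent of $d$. If $\partial_{12}w=0$ near a point of $L$, then $r=0$ near that point.
\end{itemize}
\end{lemma}

\begin{proof}
For (i), take a cutoff with $|\nabla^j\chi_L|\le Cd^{-j}$. Then $|\nabla^2(\chi_Lr)|\le CM$, and the support has area $O(d)$.

For (ii), each coordinate parametrizes the line. Define $F'$ and $G'$ by requiring $(F'(x_1),G'(x_2))=\nabla w(x)$ on the line, and fix the constants so that $r$ vanishes at one of its points. The bounds follow from Taylor's formula. If $w=f(x_1)+g(x_2)$ near a point of $L$, then $F'=f'$ and $G'=g'$ there, so $r=0$ near that point.
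\end{proof}

\begin{lemma}\label{lem:density}
Let $\Ss$ be a finite family of segments in $\Omega$ that meet only at endpoints. For each $S\in\Ss$, let $S'$ be a segment in the relative interior of $S$, and let $q_S\in C^\infty(\R^2)$. Suppose that $v\in X$ and that $v-q_S$ vanishes with its gradient on $S$, for every $S$. Then $v$ is a limit in $X$ of functions in $C_c^\infty(\Omega)$ that equal $q_S$ near $S'$, for every $S$.
\end{lemma}

\begin{proof}
Take coordinates with $S=J\times\{0\}$, and put $r=v-q_S$ and $R_d=J\times(-2d,2d)$. The Poincar\'e inequality in $x_2$ gives
\[
\|r\|_{L^2(R_d)}\le Cd\,\|\nabla r\|_{L^2(R_d)}\le Cd^2\|\nabla^2r\|_{L^2(R_d)} .
\]
Let $\psi$ be smooth, compactly supported in the interior of $J$, and equal to $1$ near the projection of $S'$. Let $\chi\in C_c^\infty(-2,2)$ equal $1$ on $[-1,1]$. Then
\[
\|\psi(x_1)\chi(x_2/d)\,r\|\le C\|\nabla^2r\|_{L^2(R_d)}\to0\qquad\text{as }d\to0 .
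\]
For small $d$, these corrections have disjoint supports for different $S$. Subtracting them from $v$ gives $u\in X$, arbitrarily close to $v$ and equal to $q_S$ near each $S'$. Choose $\zeta\in C_c^\infty(\Omega)$ equal to $1$ near each $S'$ and supported where $u$ is smooth. The required functions are $\zeta u+(1-\zeta)\phi$, with $\phi\in C_c^\infty(\Omega)$ close to $u$.
\end{proof}

\section{Proof of Proposition \ref{prop:neck}}\label{app:neck}

We use inverse distance weights, in the manner of Shepard \cite{She}. Write $\D=\{\xi^i\}$, and let $a^i$ be the first-order Taylor polynomial of $v$ at $\xi^i$. Outside the closed cores put
\[
d_i(x)\coloneqq|x-\xi^i|-\ep,\qquad\omega_i\coloneqq\psi(d_i/\ep),\qquad\psi(s)\coloneqq\frac{(1-s)_+^3}{s^2},\qquad
\tilde v\coloneqq\frac{v+\sum_i\omega_ia^i}{1+\sum_i\omega_i}.
\]
On $\overline B_\ep(\xi^i)$ put $\tilde v\coloneqq a^i$. Below, $k\in\{0,1,2\}$.

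The weight $\omega_i$ vanishes outside $B_{2\ep}(\xi^i)$, and at most nine weights are nonzero at any point. On $B_{2\ep}(\xi^i)$ we have $|\nabla^k(a^i-v)|\le C\ep^{2-k}$. Hence $|\tilde v-v|\le C\ep^2$, and $\tilde v=v$ outside a set of area $C\,\#\D\,\ep^2$. Also, $\tilde v$ has compact support in $\Omega$, and $|\nabla^2\tilde v|\le C$ at the points where all $d_i\ge\ep/2$.

Now consider a point with $0<d_i=\min_jd_j<\ep/2$. Put $\theta\coloneqq1/\omega_i$, $\theta_j\coloneqq\omega_j/\omega_i$ for $j\ne i$, and $\Theta\coloneqq1+\theta+\sum_{j\ne i}\theta_j$. Then
\[
\tilde v-a^i=\frac\theta\Theta\,(v-a^i)+\sum_{j\ne i}\frac{\theta_j}\Theta\,(a^j-a^i).
\]
We have $|\nabla^k\theta|\le Cd_i^{2-k}\ep^{-2}$ and $|\nabla^k\omega_j|\le C\ep^2d_j^{-2-k}$. Since $d_i\le d_j$, it follows that $|\nabla^k\theta_j|\le Cd_i^{2-k}d_j^{-2}$ and $|\nabla^k(1/\Theta)|\le Cd_i^{-k}$. Therefore
\[
|\nabla^k(\theta/\Theta)|\le Cd_i^{2-k}\ep^{-2}\le C\ep^{-k},\qquad
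|\nabla^k(\theta_j/\Theta)|\le Cd_i^{2-k}d_j^{-2}\le Cd_j^{-k}.
\]
In particular, $\tilde v-a^i$ vanishes with its gradient on $\partial B_\ep(\xi^i)$, and $\tilde v\in\Cs_\ep(\D)$. As $|\nabla(a^j-a^i)|\le C\ep$ whenever $d_j<\ep$, we obtain
\begin{equation}\label{eq:hess}
|\nabla^2\tilde v|\le C+C\sum_{j\ne i,\ d_j<\ep}\Big(\frac{|a^j-a^i|}{d_j^2}+\frac\ep{d_j}\Big).
\end{equation}

Fix a pair $(i,j)$ occurring in this sum. Take coordinates with $\xi^i=(-b,0)$ and $\xi^j=(b,0)$, so that $(1+\eta)\ep\le b<2\ep$. Write $a^j-a^i=\beta_0+\beta_1x_1+\beta_2x_2$. Then $|\beta_1|+|\beta_2|\le C\ep$. The constant term is the error of the trapezoidal rule for $\partial_1v$, so
\[
|\beta_0|=\big|v(\xi^j)-v(\xi^i)-b\big(\partial_1v(\xi^j)+\partial_1v(\xi^i)\big)\big|\le C\ep^3 .
\]
The points under consideration lie in $R\coloneqq\{x_1\le0,\ d_j<\ep\}$. On this set
\[
3\ep d_j\ge(d_j+2\ep)d_j=(b+|x_1|)^2+x_2^2-\ep^2\ge2\eta\ep^2+2\ep|x_1|+x_2^2 .
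\]
Thus $|x_1|\le Cd_j$ and $|x_2|\le C(\ep d_j)^{1/2}$ in $R$. The set $R\cap\{d_j\le t\}$ is empty for $t<2\eta\ep/3$, and has area at most $C\ep^{1/2}t^{3/2}$ for every $t>0$. Hence
\[
\int_Rd_j^{-p}\ud x\le C\ep^{2-p}\eta^{3/2-p}\qquad\text{for }p=2,3,4 .
\]
The $j$-th term in \eqref{eq:hess} is at most $C\big(\ep^3d_j^{-2}+\ep d_j^{-1}+|\beta_2|\ep^{1/2}d_j^{-3/2}\big)$. The integral of its square over $R$ is therefore at most
\[
C\big(\ep^4\eta^{-5/2}+\ep^2\eta^{-1/2}+\beta_2^2\eta^{-3/2}\big)\le C\big(\ep^2\eta^{-1/2}+\beta_2^2\eta^{-3/2}\big),
\]
where we used $\eta\ge\ep$. There are at most $C\,\#\D$ pairs, and $|\beta_2|\le C\ep$, so summation gives the first assertion. Under the additional hypothesis of the proposition, $\beta_2=0$ for every pair, and the second assertion follows. \qed

\begin{thebibliography}{99}

\bibitem{AS} H.~Abdoul-Anziz and P.~Seppecher, \emph{Homogenization of periodic graph-based elastic structures}, J. \'Ec. polytech. Math., 5 (2018), pp.~259--288.

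\bibitem{Bog} P.~Bogdan, \emph{On fourteen problems in the theory of composites}, arXiv:2611.29402 (2026).

\bibitem{BCD} M.~Briane and J.~Casado-D\'iaz, \emph{Asymptotic behaviour of equicoercive diffusion energies in dimension two}, Calc. Var. Partial Differential Equations, 29 (2007), pp.~455--479.

\bibitem{CS} M.~Camar-Eddine and P.~Seppecher, \emph{Determination of the closure of the set of elasticity functionals}, Arch. Ration. Mech. Anal., 170 (2003), pp.~211--245.

\bibitem{CL} P.~Cermelli and G.~Leoni, \emph{Renormalized energy and forces on dislocations}, SIAM J. Math. Anal., 37 (2005), pp.~1131--1160.

\bibitem{CDM} P.~Cesana, L.~De Luca, and M.~Morandotti, \emph{Semi-discrete modeling of systems of wedge disclinations and edge dislocations via the Airy stress function method}, SIAM J. Math. Anal., 56 (2024), pp.~79--136.

\bibitem{CFM} P.~Cesana, E.~Fabbrini, and M.~Morandotti, \emph{Variational formulation of planar linearized elasticity with incompatible kinematics}, arXiv:2503.18053 (2025).

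\bibitem{Cha} A.~Chambolle, \emph{An approximation result for special functions with bounded deformation}, J. Math. Pures Appl., 83 (2004), pp.~929--954.

\bibitem{Chen} C.-T.~Chen, \emph{A hinged honeycomb with zero bulk modulus retaining more than four-fifths of its constituent's shear modulus}, arXiv:2610.11280 (2026).

\bibitem{DM} G.~Dal Maso, \emph{An Introduction to $\Gamma$-Convergence}, Birkh\"auser, Boston, 1993.

\bibitem{DSGT} A.~R.~Day, K.~A.~Snyder, E.~J.~Garboczi, and M.~F.~Thorpe, \emph{The elastic moduli of a sheet containing circular holes}, J. Mech. Phys. Solids, 40 (1992), pp.~1031--1051.

\bibitem{FCLM} E.~Fabbrini, P.~Cesana, A.~A.~Le\'on Baldelli, and M.~Morandotti, \emph{Semidiscrete modeling of dislocation-disclination systems: finite element formulation}, arXiv:2609.29614 (2026).

\bibitem{FHS} S.~Feng, B.~I.~Halperin, and P.~N.~Sen, \emph{Transport properties of continuum systems near the percolation threshold}, Phys. Rev. B, 35 (1987), pp.~197--214.

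\bibitem{GLP} A.~Garroni, G.~Leoni, and M.~Ponsiglione, \emph{Gradient theory for plasticity via homogenization of discrete dislocations}, J. Eur. Math. Soc., 12 (2010), pp.~1231--1266.

\bibitem{Gin} J.~Ginster, \emph{Plasticity as the $\Gamma$-limit of a two-dimensional dislocation energy: the critical regime without the assumption of well-separateness}, Arch. Ration. Mech. Anal., 233 (2019), pp.~1253--1288.

\bibitem{Hal} P.~R.~Halmos, \emph{Normal dilations and extensions of operators}, Summa Brasil. Math., 2 (1950), pp.~125--134.

\bibitem{MBH} G.~W.~Milton, M.~Briane, and D.~Harutyunyan, \emph{On the possible effective elasticity tensors of 2-dimensional and 3-dimensional printed materials}, Math. Mech. Complex Syst., 5 (2017), pp.~41--94.

\bibitem{She} D.~Shepard, \emph{A two-dimensional interpolation function for irregularly-spaced data}, in Proceedings of the 23rd ACM National Conference, 1968, pp.~517--524.

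\bibitem{Sig} O.~Sigmund, \emph{A new class of extremal composites}, J. Mech. Phys. Solids, 48 (2000), pp.~397--428.

\bibitem{Vol} V.~Volterra, \emph{Sur l'\'equilibre des corps \'elastiques multiplement connexes}, Ann. Sci. \'Ecole Norm. Sup., 24 (1907), pp.~401--517.

\end{thebibliography}

\end{document}
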